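\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Post-Processing in\\ Adversarially Robust PAC Learning with Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{APU25} showed that a VC class can be learned robustly, with tolerance $\gamma$, by selecting one hypothesis from the class and then smoothing or discretizing it. Their bounds multiply the VC-dimension by the ambient dimension $d$, and they asked whether their techniques can remove this factor at $\gamma=1$. We determine how far methods of this form can go for Euclidean perturbations. Suppose that the hypothesis is selected by any rule and then passed to a fixed deterministic post-processor, which evaluates it at most $q$ times per prediction. Up to constants and additive logarithmic terms, the best possible multiplier of the VC-dimension is
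\[
d\,\ln\Bigl(1+\frac{1}{\gamma\min\{\gamma,\sqrt q\}}\Bigr).
\]
In particular, no post-processor removes the factor $d$ at $\gamma=1$, even with unrestricted access to the hypothesis.

For larger tolerance the two known methods separate: discretization pays $d/\gamma$, while smoothing pays only $d/\gamma^2$ and is optimal. In between, the cost falls as the square root of the number of test-time evaluations, and a majority vote attains this rate.
\end{abstract}

\section{Introduction}

An adversarially robust learner must predict the label of a point $x$ from any perturbation of $x$ in a set $\U(x)$. In learning \emph{with tolerance}, its error is compared with that of the best hypothesis in a class $\cH$ against a larger set $\V(x)$. Here $\U(x)$ and $\V(x)$ are Euclidean balls in $\R^d$ of radii $r$ and $(1+\gamma)r$.

Consider a user who trains one model $\hat h\in\cH$ and deploys it behind a generic wrapper. The wrapper might round each input to a grid before calling $\hat h$, or call $\hat h$ on many nearby inputs and take a vote. \citet{APU25} proved that a class of VC-dimension one can be unlearnable without a wrapper, and that each of these two wrappers makes every VC class learnable. For VC-dimension $v$, smoothing needs roughly $vd\ln(1+1/\gamma)/\epsilon$ samples in the realizable case, and their bound for grids has a further term $vd\ln d/\epsilon$. They close by asking whether their techniques can eliminate $d$ when $\gamma=1$.

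It is now known that $O(v/\epsilon)$ samples suffice, even without tolerance, for a learner that aggregates many trained models \citep{M26,HS26}. Any remaining dependence on $d$ is therefore the price of deploying a single model. We determine this price. We let the learner choose $\hat h\in\cH$ in any way, and we let the wrapper be any deterministic procedure that is fixed independently of the class and the data. If it evaluates $\hat h$ at most $q\in\{1,2,\ldots,\infty\}$ times per prediction, the relevant quantity is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(d,\gamma,q)=d\,\ln\Bigl(1+\frac{1}{\gamma\min\{\gamma,\sqrt q\}}\Bigr).
\end{equation}
Once $\kappa$ exceeds a constant multiple of $\ln d$, every such wrapper requires $\Omega(v\kappa/\epsilon)$ samples in the realizable case, and every wrapper with finite $q$ requires $\Omega(v\kappa/\epsilon^2)$ in the agnostic case (Theorem~\ref{thm:lower}). Robust empirical risk minimization followed by a vote of at most $q$ evaluations matches both bounds, up to an additive $O(v\ln(1/\epsilon)/\epsilon)$ in the first (Theorem~\ref{thm:vote}). There are three regimes.

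\begin{center}
\begin{tabular}{lll}
\hline
Tolerance & Evaluations per prediction & Order of $\kappa$\\
\hline
$\gamma\le1$ & any number & $d\ln(1+1/\gamma)$\\
$\gamma\ge1$ & $1\le q\le\gamma^2$ & $d/(\gamma\sqrt q)$\\
$\gamma\ge1$ & $\gamma^2\le q\le\infty$ & $d/\gamma^2$\\
\hline
\end{tabular}
\end{center}

At $\gamma=1$ we have $\kappa=d\ln 2$ for every $q$, so the question above has a negative answer for all methods of this form. The dimension disappears exactly when $\gamma=\Omega(\sqrt d)$, and the original smoothing algorithm already achieves this (Theorem~\ref{thm:smooth}). Large tolerance is natural for smoothing, since Gaussian noise of standard deviation $r$ per coordinate has length about $r\sqrt d$. The middle row shows that test-time computation substitutes for training data at a square-root rate, and that about $\gamma^2$ evaluations are needed to obtain the full benefit of smoothing.

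The lower bounds rest on two geometric results. The first says that if each point of $\R^d$ selects at most $q$ nearby points, then some unit ball contains many points whose selections are pairwise \emph{disjoint} (Lemma~\ref{lem:disjoint}). The second gives a graph in $\R^d$ with short edges and exponentially large degrees that is a forest inside every ball of a given radius (Lemma~\ref{lem:graph}).

\subsection{Related work}

Tolerant robust learning was introduced by \citet{APU23} and studied further by \citet{BHKYC23} and \citet{RST23}. Their upper bounds for balls grow with the dimension. \citet{MHS22} obtained a dimension-free bound at $\gamma=1$ in the transductive setting. Without tolerance, \citet{M26} obtained realizable sample complexity linear in $v$, and \citet{HS26} obtained the optimal realizable and agnostic rates. Both use bagging.

The closest lower bounds are the impossibility of proper robust learning \citep{MHS19} and its tolerant version \citep{APU25}. Both give each hypothesis its own private adversarial examples, which keeps the VC-dimension equal to one. We use the same device. Our task is to find many private sets of errors that survive post-processing. \citet{M26} bounds the number of calls to a training oracle from below, and \citet{BHKYC23} bound the number of samples drawn from unknown perturbation sets. In our model the class and the perturbation sets are known, and training is unrestricted.

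Smoothing is widely used to certify robustness \citep{CRK19}. Known limits of that method, such as those of \citet{BDMZ20} and \citet{YDHSRL20}, concern the certified radius rather than sample complexity. For $q=1$, Lemma~\ref{lem:disjoint} is a statement about partitions, and it is known through the Brunn--Minkowski inequality \citep{F20,VDPRV23}. For general $q$ we combine the branching argument for representative families \citep{Mon85} with an interpolation in the style of Maurey and Pisier \citep{P86}. Lemma~\ref{lem:graph} uses the deletion method of \citet{E59}. Our upper bounds follow the analysis of \citet{APU25}, using smaller witness sets and a random periodic point set in the spirit of \citet{ER62}.

\section{Notations and Setup}

Let $X=\R^d$ with $d\ge2$, let $|\cdot|$ be the Euclidean norm, and let $B(x,\rho)$ be the closed ball of radius $\rho$ about $x$. A hypothesis is a Borel function $h:X\to\{0,1\}$. We rescale so that $r=1$, and write
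\[
R=1+\gamma,\qquad \U(x)=B(x,1),\qquad \V(x)=B(x,R).
\]
For a perturbation type $\C:X\to2^X$, the loss $\ell^{\C}(h,x,y)$ is $1$ if $h(z)\ne y$ for some $z\in\C(x)$, and $0$ otherwise. Its mean under a distribution $P$ is $\cL^{\C}_P(h)$, and its mean on a sample $S$ is $\cL^{\C}_S(h)$. We set $\cL^{\C}_P(\cH)=\inf_{h\in\cH}\cL_P^{\C}(h)$. Robust empirical risk minimization (RERM) returns any minimizer of $\cL^{\V}_S$ over $\cH$. The upper bounds assume the usual measurability conditions of VC theory. The lower bounds use only finite classes and finitely supported distributions. All implied constants are absolute.

\subsection{Tolerant learning with a post-processor}

\begin{definition}[Post-processor]
A \emph{post-processor} is a map $\Phi$ that sends each hypothesis $h$ to a function $\Phi(h):X\to\{0,1\}$. It \emph{makes $q$ queries} if, for each $z$, the value $\Phi(h)(z)$ is computed by a deterministic decision tree that reads $h$ at no more than $q$ points. The points may be chosen adaptively and may lie anywhere in $X$. The case $q=\infty$ means that $\Phi$ is unrestricted. We call $\Phi$ \emph{local} if, for some finite $\rho$, the value $\Phi(h)(z)$ depends only on $z$ and the restriction of $h$ to $B(z,\rho)$.
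\end{definition}

\begin{definition}[$\Phi$-learner]
A \emph{$\Phi$-learner} for $\cH$ selects $\hat h\in\cH$ from a sample by an arbitrary, possibly randomized, rule and outputs $\Phi(\hat h)$. Its sample complexity is the least $m(\epsilon,\delta)$ such that, for every $P$ and every i.i.d.\ sample of at least that size,
\[
\cL^{\U}_P(\Phi(\hat h))\le\cL^{\V}_P(\cH)+\epsilon
\]
with probability at least $1-\delta$. In the \emph{agnostic} case $P$ is arbitrary. In the \emph{realizable} case $\cL^{\V}_P(\cH)=0$.
\end{definition}

The post-processor may depend on $d$, $\gamma$ and $q$, but it is fixed before the class. The selection rule may depend on the class as well. The algorithm RERM-and-Discretize of \citet{APU25} makes one query, at the nearest point of a fixed cover. Their RERM-and-Smooth takes the majority label of $\hat h$ under the uniform measure on $B(z,\gamma)$. Both post-processors are local.

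We call $\Phi$ \emph{sound} if $h\equiv y$ on $\V(x)$ always implies $\Phi(h)\equiv y$ on $\U(x)$. If this fails for some $h,x,y$, then no $\Phi$-learner learns the class $\{h\}$ under the point mass at $(x,y)$. So only sound post-processors need to be considered.

\subsection{Finite witness sets and basic VC theory}

The next lemma isolates the argument of \citet{APU25}, which builds on the bound of \citet{AKM19} for finite perturbation types.

\begin{lemma}\label{lem:witness}
Let $\vc(\cH)\le v$, where $v\ge1$, and let $k\ge2$. Suppose there are sets $\C(x)\subseteq\V(x)$ of size at most $k$ such that $\ell^{\U}(\Phi(h),x,y)\le\ell^{\C}(h,x,y)$ for all $h\in\cH$ and all $(x,y)$. Then RERM followed by $\Phi$ has realizable and agnostic sample complexities
\[
O\Bigl(\frac{v\ln(k/\epsilon)+\ln(1/\delta)}{\epsilon}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{v\ln k+\ln(1/\delta)}{\epsilon^2}\Bigr).
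\]
\end{lemma}

\begin{proof}
The $\C$-losses of $h$ on $m\ge v$ examples are determined by its values at $mk$ points. By Sauer's lemma, the loss class has growth function $\Pi(m)\le(emk/v)^v$, and hence VC-dimension $O(v\ln k)$.

In the realizable case $\cL_S^{\C}(\hat h)\le \cL_S^{\V}(\hat h)=0$ almost surely. For $m\ge8/\epsilon$, the probability that some hypothesis has empirical $\C$-loss zero and expected $\C$-loss above $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$ \citep{BEHW89}. This gives the first bound.

In the agnostic case, fix $h^*\in\cH$ with $\cL^{\V}_P(h^*)\le\cL^{\V}_P(\cH)+\epsilon/3$. We have $\cL^{\C}_S(\hat h)\le\cL^{\V}_S(\hat h)\le\cL^{\V}_S(h^*)$. At the stated sample size, uniform convergence for the $\C$-loss and Hoeffding's inequality for $h^*$ give, with probability at least $1-\delta$,
\[
\cL^{\U}_P(\Phi(\hat h))\le\cL^{\C}_P(\hat h)\le\cL^{\C}_S(\hat h)+\epsilon/3\le\cL^{\V}_P(h^*)+2\epsilon/3.\qedhere
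\]
\end{proof}

We also use a standard maximal inequality. If $\theta$ is uniform on the unit sphere, then $\Ex e^{\ip{\theta}{w}}\le e^{|w|^2/(2d)}$. Consequently, for a nonempty set $W$ of at most $n$ vectors of norm at most $\rho$,
\begin{equation}\label{eq:max}
\Ex\max_{w\in W}\ip{\theta}{w}\le\rho\sqrt{2\ln(n)/d}.
\end{equation}

\section{Lower Bounds for Post-Processed Learners}

Our main result applies to every post-processor and every rule for selecting a hypothesis.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge2$, $\gamma>0$, $v\ge1$ and $q\in\{1,2,\ldots,\infty\}$, and define $\kappa$ by \eqref{eq:kappa}. Assume either that $\kappa\ge c_1\ln d$, or that $q\ge\gamma^2$ and $\kappa\ge c_1$. For every post-processor $\Phi$ that makes $q$ queries, there is a finite class $\cH$ with $\vc(\cH)\le v$ such that, for all $\epsilon\le1/64$ and $\delta\le1/10$:
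\begin{enumerate}
\item Every $\Phi$-learner for $\cH$ needs at least $c_2v\kappa/\epsilon$ samples in the realizable case.
\item If $q<\infty$ or $\Phi$ is local, every $\Phi$-learner for $\cH$ needs at least $c_2v\kappa/\epsilon^2$ samples in the agnostic case.
\end{enumerate}
\end{theorem}

We first reduce the theorem to finding many disjoint ways of making $\Phi$ fail at one point. We then treat few queries and unrestricted access separately.

\subsection{From disjoint failures to sample complexity}\label{sec:assembly}

In the hard instance, the learner has to guess which point from each of $n$ pairs it should protect.

\begin{definition}[Trap]
An \emph{$n$-trap} for $\Phi$ consists of distinct labeled points $p_0$ and $p_{i,b}$, for $i\in[n]$ and $b\in\{0,1\}$, a set $\Sigma\subseteq\{0,1\}^n$ with $|\Sigma|\ge0.99\cdot2^n$, and a class $\{h_\sigma:\sigma\in\Sigma\}$, such that for every $\sigma\in\Sigma$:
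\begin{enumerate}
\item[(a)] $h_\sigma$ has $\V$-loss $0$ on $p_0$ and on every $p_{i,\sigma_i}$;
\item[(b)] $\Phi(h_\sigma)$ has $\U$-loss $1$ on $p_{i,1-\sigma_i}$ for all $i$ in a set $F(\sigma)$ of size at least $n/4$.
\end{enumerate}
The trap is \emph{exact} if $\Sigma=\{0,1\}^n$ and $F(\sigma)=[n]$ for all $\sigma$.
\end{definition}

\begin{lemma}\label{lem:trap}
Let $n\ge100$, $\epsilon\le1/64$ and $\delta\le1/10$. Every $\Phi$-learner for the class of an $n$-trap needs at least $n/(5120\epsilon)$ samples in the realizable case. If the trap is exact, it needs at least $n/(384\epsilon^2)$ samples in the agnostic case.
\end{lemma}

The proof is a standard testing argument and appears in Appendix~\ref{app:trap}. We build traps from the following pieces.

\begin{definition}[Site and spoiler]
A \emph{$K$-site} in a bounded Borel set $D$ consists of a labeled point $(x,y)$ with $\V(x)\subseteq D$ and hypotheses $g_0,\ldots,g_K$ that vanish outside $D$. We require that $g_0\equiv y$ on $\V(x)$ and that the sets $\{g_j\ne g_0\}$, $j\in[K]$, are pairwise disjoint.

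The site is a \emph{$K$-spoiler} if for each $j\in[K]$ there is $z_j\in\U(x)$ with $\Phi(g_j)(z_j)\ne y$. We say that $\Phi$ has \emph{$K$-spoilers everywhere} if, for some bounded Borel set $D$, there is a $K$-spoiler in every translate of $D$.
\end{definition}

\paragraph{Assembling sites.}
Let $2^l\le K$ and $n=vl$. Take $2n$ $K$-sites in pairwise disjoint sets $D_{i,b}$, with labeled points $p_{i,b}$ and hypotheses $g^{i,b}_j$. Split $[n]$ into $v$ blocks of size $l$, and identify $\{0,1\}^l$ with $[2^l]$. For $\sigma\in\{0,1\}^n$, let $j(\sigma,i)\in[2^l]$ be the restriction of $\sigma$ to the block containing $i$. Define
\begin{equation}\label{eq:assembly}
h_\sigma=\sum_{i=1}^n\Bigl(g_0^{i,\sigma_i}+g_{j(\sigma,i)}^{i,1-\sigma_i}\Bigr).
\end{equation}
Let $p_0$ have label $0$ and lie at distance more than $R$ from all the sets $D_{i,b}$. Then property (a) holds.

Moreover, these hypotheses have VC-dimension at most $v$. They all vanish outside the sites. On the sites of one block, $h_\sigma$ depends only on the index $j$ of that block. At a point $u$ of one of these sites, at most one value of $j$ makes $h_\sigma(u)$ differ from that site's $g_0(u)$. Two hypotheses that both differ from $g_0$ at $u$ therefore agree on all sites of the block. So a shattered set contains at most one point per block.

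\begin{lemma}\label{lem:assemble}
Suppose that $\Phi$ has $K$-spoilers everywhere, and that $\Phi$ is local or makes $q<\infty$ queries. If $2^l\le K$, then $\Phi$ has an exact $vl$-trap of VC-dimension at most $v$.
\end{lemma}

\begin{proof}
It suffices to choose $2n$ spoilers that do not affect one another in \eqref{eq:assembly}. If $\Phi$ is local, place them far apart. Otherwise take $2n(2qK+1)$ spoilers in disjoint sets. Draw an arc from one spoiler to another if one of its $K$ computations $\Phi(g_j)(z_j)$ queries a point in the other's set. All out-degrees are at most $qK$, so every subgraph has a vertex of total degree at most $2qK$. Hence there is an independent set of $2n$ spoilers. Assemble these. If $h_\sigma$ equals $g_j$ on one of the chosen sites, the decision tree at $z_j$ receives the same answers from $h_\sigma$ as from $g_j$. It therefore returns the wrong label.
\end{proof}

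\subsection{Post-processors that make few queries}

A post-processor with $q$ queries can be made to output $1$ at $z$ by switching on at most $q$ points near $z$. We need many disjoint sets of this kind, with all the points $z$ in one unit ball. Counting distinct sets is not enough, because they might all share a point.

\begin{lemma}\label{lem:disjoint}
For all $d$, $R$ and finite $q$ there is a side length such that the following holds for every cube $\Omega$ of that side length. Suppose that each $z\in X$ is assigned a nonempty set $Q(z)\subseteq B(z,R)$ of at most $q$ points. Then there are a point $x$ within distance $1$ of $\Omega$ and points $z_1,\ldots,z_K\in B(x,1)$ such that the sets $Q(z_j)$ are pairwise disjoint and
\[
\ln(qK+2)\ge\frac{d}{98(R+1)\sqrt q}.
\]
\end{lemma}

The idea is as follows. If $K$ is small, each point $x$ has a small set that meets $Q(z)$ for all $z$ near $x$. We move from a random point $z$ in a random direction, until the small set at the current point is likely to miss $Q(z)$. This forces a certain Lipschitz potential to rise by a constant. However, only about $(qK)^q$ gradients of the potential are possible at each point, and a random direction is nearly orthogonal to all of them.

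\begin{proof}
Put $s=((R+1)/\sqrt q)^{1/2}$. Take $\Omega$ large enough that its $s$-neighborhood has volume at most $2\vol(\Omega)$. Let $\pi:\Omega\to\Omega$ be a Borel map with finite range and $|\pi(z)-z|\le1/2$. Write $A(z)=Q(\pi(z))$, and let $E=\bigcup_{z\in\Omega}A(z)$, a finite set.

Let $K\ge1$ be the maximum, over $x\in X$, of the number of pairwise disjoint sets in the family $\{A(z):z\in\Omega\cap B(x,1/2)\}$. The corresponding points $\pi(z)$ lie in $B(x,1)$, so it suffices to bound this $K$. Set
\[
k=qK,\qquad b=\sqrt{2\ln(k+2)/d},
\]
and call $C\subseteq E$ \emph{small} if it has at most $k$ elements.

\paragraph{The potential.}
For small $C$, and for $A\subseteq E$ of size at most $q$, define
\begin{align*}
\psi_C(x)&=\min\bigl\{\tfrac12,\ \mathrm{dist}\bigl(x,\{z\in\Omega:A(z)\cap C=\emptyset\}\bigr)\bigr\},\\
f_A(x)&=\max\{\psi_C(x):C\text{ is small and }C\cap A=\emptyset\}.
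\end{align*}
The distance to the empty set is infinite. All these functions are $1$-Lipschitz, and
\begin{equation}\label{eq:start}
f_{A(z)}(z)=0\qquad\text{for }z\in\Omega.
\end{equation}
For every $x$ there is a small set $C(x)\subseteq B(x,R+1)$ with $\psi_{C(x)}(x)=1/2$. Indeed, the union of a maximal disjoint subfamily of $\{A(z):z\in\Omega\cap B(x,1/2)\}$ meets every member of that family. Fix an ordering of the small sets and let $C(x)$ be the first suitable one, so that it depends measurably on $x$. Then
\begin{equation}\label{eq:end}
C(x)\cap A=\emptyset\quad\Longrightarrow\quad f_A(x)=1/2.
\end{equation}

\paragraph{Few gradients are possible.}
Fix $x$. Rank the small sets by decreasing $\psi_C(x)$, breaking ties by the fixed ordering. Let $C_A(x)$ be the highest-ranked small set disjoint from $A$. We claim that $C_A(x)$ takes at most $1+k+\cdots+k^q$ values as $A$ varies.

To find $C_A(x)$, start with $A'=\emptyset$ and maintain $A'\subseteq A$. If $C_{A'}(x)$ is disjoint from $A$, it equals $C_A(x)$ and we stop. Otherwise add to $A'$ an element of $C_{A'}(x)\cap A$. Each step adds a new element of $A$, so there are at most $q$ steps. The element is chosen from a set of size at most $k$ that is determined by $x$ and the earlier choices. This proves the claim.

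By Rademacher's theorem, the finitely many functions $\psi_C$ are all differentiable outside a null set. Off that set, let $W(x)$ consist of $0$ and the vectors $\nabla\psi_C(x)$ with $C=C_A(x)$ for some $A$. On the null set let $W(x)=\{0\}$. Then $W(x)$ consists of at most $(k+2)^q$ vectors of norm at most $1$.

\paragraph{A random segment.}
Choose $z$ uniformly from $\Omega$ and, independently, $\theta$ uniformly from the unit sphere. Let $x_t=z+t\theta$ for $0\le t\le s$. Given $\theta$, the point $x_t$ has density at most $1/\vol(\Omega)$ and lies in the $s$-neighborhood of $\Omega$. Thus, for every nonnegative Borel function $G$,
\begin{equation}\label{eq:indep}
\Ex\, G(x_t,\theta)\le2\sup_x\Ex_\theta\, G(x,\theta).
\end{equation}
Let $\mathcal M$ be the event that $C(x_s)$ meets $A(z)$. We bound the probabilities of $\mathcal M$ and of its complement.

If $u\in C(x_s)\cap A(z)$, then $s=\ip{\theta}{x_s-u}+\ip{\theta}{u-z}$. Therefore
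\[
s\,\one_{\mathcal M}\le\max_{u\in C(x_s)\cup\{x_s\}}\ip{\theta}{x_s-u}+\max_{u\in A(z)\cup\{z\}}\ip{\theta}{u-z}.
\]
Each maximum is over at most $k+1$ vectors of norm at most $R+1$. Apply \eqref{eq:indep} and \eqref{eq:max} to the first, and \eqref{eq:max} conditionally on $z$ to the second. This gives
\begin{equation}\label{eq:meet}
\Pr(\mathcal M)\le3(R+1)b/s.
\end{equation}

Next, by Fubini's theorem, almost every pair $(z,\theta)$ has the following property for almost every $t$: all $\psi_C$ are differentiable at $x_t$, and the Lipschitz function $t'\mapsto f_{A(z)}(x_{t'})$ is differentiable at $t$. For such a $t\in(0,s)$, put $C=C_{A(z)}(x_t)$. The function $t'\mapsto f_{A(z)}(x_{t'})-\psi_C(x_{t'})$ is nonnegative and vanishes at $t$. Hence
\[
\frac{\mathrm d}{\mathrm dt}f_{A(z)}(x_t)=\ip{\theta}{\nabla\psi_C(x_t)}\le\max_{w\in W(x_t)}\ip{\theta}{w}.
\]
Integrating, and using \eqref{eq:start}, \eqref{eq:end}, \eqref{eq:indep} and \eqref{eq:max}, we obtain
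\begin{equation}\label{eq:miss}
\tfrac12\Pr(\mathcal M^c)\le\Ex f_{A(z)}(x_s)\le2s\sqrt q\,b.
\end{equation}
Together, \eqref{eq:meet} and \eqref{eq:miss} give
\[
1\le b\Bigl(\frac{3(R+1)}s+4s\sqrt q\Bigr)=7b\bigl((R+1)\sqrt q\bigr)^{1/2}.
\]
Squaring proves the lemma.
\end{proof}

\begin{lemma}\label{lem:few}
A sound post-processor that makes $q<\infty$ queries has $K$-spoilers everywhere, for some $K$ with $\ln(3qK)\ge d/(98(\gamma+2)\sqrt q)$.
\end{lemma}

\begin{proof}
For each $z$, run the decision tree at $z$ on the hypothesis $\one_{\V(z)}$. By soundness it outputs $1$. Let $Q(z)$ be the set of queried points that lie in $\V(z)$. The hypothesis $\one_{Q(z)}$ gives the same answers to these queries, so $\Phi(\one_{Q(z)})(z)=1$. In particular $Q(z)\ne\emptyset$, since soundness implies $\Phi(0)\equiv0$.

Apply Lemma~\ref{lem:disjoint}. The labeled point $(x,0)$, with $g_0=0$ and $g_j=\one_{Q(z_j)}$, is a spoiler in the $(R+2)$-neighborhood of $\Omega$. This works for every translate of $\Omega$, and $qK+2\le3qK$.
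\end{proof}

\subsection{Arbitrary post-processors}

An unrestricted post-processor can inspect the whole hypothesis and try to infer which labels were intended. We defeat it with hypotheses that have two equally likely explanations. Each is a private corruption of a hypothesis that is robustly $0$ at one point, and also of a hypothesis that is robustly $1$ at a nearby point. The two explanations will be the endpoints of an edge in the following graph.

\begin{lemma}\label{lem:graph}
There is a nonempty finite bipartite graph, with vertices in $\R^d$, such that:
\begin{enumerate}
\item every edge has length at most $2$;
\item the vertices in any ball of radius $R+2$ induce a forest;
\item every vertex has degree at least $\Delta:=\frac1{20}\exp\bigl(d/(21(\gamma+4)^2)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=R+3=\gamma+4$, let $T=\lceil e^3\rho^2\rceil\le21\rho^2$, and let $\lambda=e^{d/T}/2$. Consider a random walk with independent $N(0,I/d)$ steps. A ball $B$ of radius $\rho$ has volume at most $(2\pi e/d)^{d/2}\rho^d$, and the sum of $T$ steps has density at most $(d/(2\pi T))^{d/2}$. So, from any starting point, the walk is in $B$ after $T$ steps with probability at most $(e\rho^2/T)^{d/2}\le e^{-d}$. It follows that the walk stays in $B$ for $L-1$ steps with probability at most
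\begin{equation}\label{eq:stay}
e^{-d\lfloor(L-1)/T\rfloor}\le e^de^{-dL/T}.
\end{equation}

Let $\varphi$ be the density of $N(0,I/d)$ multiplied by $\one_{B(0,2)}$. Markov's inequality gives $\int\varphi\ge3/4$. Choose a cube $\Omega$ large enough that $\int_\Omega\int_\Omega\varphi(x-x')\,\mathrm dx\,\mathrm dx'\ge\vol(\Omega)/2$. For a large integer $N$, draw $N$ independent uniform points of $\Omega$. Join each pair $x,x'$ independently with probability $\lambda\vol(\Omega)\varphi(x-x')/N$. All edges have length at most $2$, and the expected number of edges is at least $(N-1)\lambda/4$.

Fix a ball $B$ of radius $\rho$. The expected number of cycles of length $L$ with all vertices in $B$ is at most
\[
\lambda^L\int_{B^L}\varphi(x_L-x_1)\prod_{i=1}^{L-1}\varphi(x_{i+1}-x_i)\,\mathrm dx_1\cdots\mathrm dx_L
\le\|\varphi\|_\infty\vol(B)\,e^d\,2^{-L},
\]
by \eqref{eq:stay}. The sum over $L$ is bounded independently of $N$.

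Choose a finite family of balls of radius $\rho$, independently of $N$, such that every ball of radius $R+2$ that meets $\Omega$ lies in one of them. Delete an edge from every cycle contained in a member of this family. The expected number of deletions is bounded independently of $N$. Hence, for large $N$, some outcome retains at least $N\lambda/5$ edges. Pass to a bipartite subgraph with at least half of them, and repeatedly remove vertices of degree less than $\lambda/10$. This cannot remove all the edges, and $\lambda/10\ge\Delta$.
\end{proof}

\begin{lemma}\label{lem:any}
Let $\Phi$ be any post-processor, and let $\Delta$ be as in Lemma~\ref{lem:graph}. Then $\Phi$ has $\lceil\Delta/2\rceil$-spoilers everywhere. Moreover, if $2^l\le\Delta$ and $vl\ge100$, then $\Phi$ has a $vl$-trap of VC-dimension at most $v$.
\end{lemma}

\begin{proof}
Take the graph of Lemma~\ref{lem:graph}, and label its two sides $0$ and $1$. For a vertex $w$ with label $y_w$, set $g_w=y_w\one_{\V(w)}$. Write each edge as $e=ab$, where $y_a=0$ and $y_b=1$.

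Fix $u\in X$. The edges $ab$ with $u\in\V(b)$ have both endpoints in $B(u,R+2)$, so they form a forest. Root each of its trees, by a rule that depends only on the forest, and \emph{charge} each edge to its endpoint farther from the root in the tree. No vertex is charged twice at $u$. For $e=ab$, define
\[
g_e(u)=1\quad\Longleftrightarrow\quad u\in\V(b)\text{ and $e$ is charged to $a$ at $u$}.
\]
This function is Borel, since it depends only on which of finitely many balls contain $u$. For either endpoint $w$ of $e$, we have $g_e(u)\ne g_w(u)$ exactly when $e$ is charged to $w$ at $u$. Thus the sets $\{g_e\ne g_w\}$, over the edges $e$ at $w$, are pairwise disjoint. So each vertex gives a site in $D=\bigcup_{w'}\V(w')$, with labeled point $(w,y_w)$, with $g_0=g_w$, and with one further hypothesis for each incident edge.

The midpoint $z_e$ of $e=ab$ lies in $\U(a)\cap\U(b)$, and $\Phi(g_e)(z_e)$ is the wrong label for exactly one endpoint. By averaging, there is a vertex for which it is wrong on at least half of the incident edges. The same holds in every translate of the construction, which proves the first assertion.

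For the second, let $n=vl$ and take $2n$ translates with disjoint sets $D_{i,b}$. Independently in each translate, choose a vertex $w$ with probability proportional to its degree. Then choose a uniformly random sequence $e_1,\ldots,e_{2^l}$ of distinct edges at $w$, and use $g_w,g_{e_1},\ldots,g_{e_{2^l}}$ as the site. For each fixed $j$, the pair $(w,e_j)$ is uniform among all incident vertex--edge pairs. So, given $e_j$, the vertex $w$ is a uniformly random endpoint.

Assemble the sites by \eqref{eq:assembly} and fix $\sigma$. Condition on the vertex at each site $(i,\sigma_i)$ and on the edge $e_{j(\sigma,i)}$ at each site $(i,1-\sigma_i)$. This determines $h_\sigma$, and hence $\Phi(h_\sigma)$, on all of $X$. The labels of the $n$ points $p_{i,1-\sigma_i}$ are still independent fair bits. Let $F(\sigma)$ be the set of $i$ for which this label differs from the value of $\Phi(h_\sigma)$ at the midpoint of the corresponding edge. Then $|F(\sigma)|$ is binomial with parameters $n$ and $1/2$, so
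\[
\Pr(|F(\sigma)|<n/4)\le e^{-n/8}<0.01.
\]
By averaging over $\sigma$, there is an outcome in which $\Sigma=\{\sigma:|F(\sigma)|\ge n/4\}$ has at least $0.99\cdot2^n$ elements. This is the required trap.
\end{proof}

For very small tolerance, a packing argument supplies the additional factor $\ln(1/\gamma)$.

\begin{lemma}\label{lem:lens}
Let $\gamma\le1/144$ and $2^l\le\gamma^{-d/8}$. Every sound post-processor has an exact $vl$-trap of VC-dimension at most $v$.
\end{lemma}

\begin{proof}
Put $a=\sqrt{R^2-1}\le\sqrt{3\gamma}$. Let $\theta_1,\ldots,\theta_K$ be a maximal set of unit vectors with pairwise distances greater than $2a$. Their projections onto $\R^{d-1}$ form a $2a$-cover of its unit ball. Comparing volumes gives $K\ge(12\gamma)^{-(d-1)/2}\ge\gamma^{-d/8}$.

For any $x$, set $D=B(x,R+2)$, $g_0=\one_{D\setminus\V(x)}$ and $g_j=\max\{g_0,\one_{\V(x+2\theta_j)}\}$. By the parallelogram law,
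\[
\{g_j\ne g_0\}=\V(x)\cap\V(x+2\theta_j)\subseteq B(x+\theta_j,a).
\]
These sets are disjoint, so we have a site with labeled point $(x,0)$. If $h$ agrees with $g_j$ on $D$, then soundness at $x+2\theta_j$ forces $\Phi(h)(x+\theta_j)=1$, whatever $h$ does elsewhere. Assembling disjoint copies by \eqref{eq:assembly} therefore gives an exact trap.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume that $\Phi$ is sound. By Lemma~\ref{lem:trap}, it suffices to find a $vl$-trap of VC-dimension at most $v$ with $l=\Omega(\kappa)$, which is exact if $q<\infty$ or $\Phi$ is local. Taking $c_1$ large then also ensures $l\ge100$.

Suppose first that $q<\gamma^2$. Then $\gamma>1$ and $c_1\ln d\le\kappa\le d/(\gamma\sqrt q)$, which implies $q\le d$. Lemma~\ref{lem:few} gives $K$-spoilers everywhere with $\ln K\ge\kappa/294-\ln(3d)=\Omega(\kappa)$. Lemma~\ref{lem:assemble} turns them into an exact trap.

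Now suppose that $q\ge\gamma^2$, so that $\kappa=d\ln(1+\gamma^{-2})$. If $\gamma\le1/144$, then $\kappa\le3d\ln(1/\gamma)$ and Lemma~\ref{lem:lens} applies. If $\gamma>1/144$, then $\gamma+4\le577\gamma$ and $\kappa\le d/\gamma^2$, so $\ln(\Delta/2)=\Omega(\kappa)$ for large $c_1$. The second assertion of Lemma~\ref{lem:any} gives a trap. When $q<\infty$ or $\Phi$ is local, its first assertion and Lemma~\ref{lem:assemble} give an exact one.
\end{proof}

\begin{remark}
At $\gamma=1$ and for large $d$, every post-processor needs $\Omega(vd/\epsilon)$ samples on some class of VC-dimension at most $v$. The same class can be learned from $O(v/\epsilon)$ samples at constant confidence, with no tolerance, by the aggregating learners of \citet{M26} and \citet{HS26}. Theorem~\ref{thm:lower} also bounds the total number of labeled and unlabeled examples for the semi-supervised learners of \citet{APU25}, which output a discretized member of $\cH$.
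\end{remark}

\section{Matching Upper Bounds}

By Lemma~\ref{lem:witness}, we only need small witness sets. The analysis of \citet{APU25} lets $\C(x)$ cover all of $\V(x)$. A majority vote needs less: it is enough that $\C(x)$ accounts for most of the voters at each $z\in\U(x)$.

\subsection{Tolerant learning using a finite vote}

We place the voters of $z$ in nearly orthogonal directions. A unit displacement can then have a component much larger than $1/\sqrt q$ along only a small fraction of these directions.

\begin{lemma}\label{lem:voters}
Let $1\le q\le d$. There are Borel maps $u_1,\ldots,u_q:X\to X$ and sets $\C(x)\subseteq\V(x)$, of size at most $\exp(O(\kappa+\ln d))$, such that for every $x$ and every $z\in\U(x)$ we have $u_j(z)\in\C(x)$ for at least $2q/3$ indices $j$.
\end{lemma}

\begin{proof}
Set
\[
\xi=\frac{\gamma}{4d},\qquad a=\gamma-\xi,\qquad t=\frac{1+\xi}{a},\qquad \rho=a\Bigl(1+t^2+\frac{36t}{\sqrt q}\Bigr)^{1/2}.
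\]
Write $\alpha=1/(\gamma\min\{\gamma,\sqrt q\})$. Since $t\le2/\gamma+1/d$, we have $t^2+36t/\sqrt q\le80\alpha+37/d$. Hence
\begin{equation}\label{eq:ratio}
d\ln(\rho/a)\le40\kappa+19.
\end{equation}

Call $w_1,\ldots,w_q\in B(0,a)$ \emph{balanced} if
\[
\sup_{|\theta|\le1}\frac1q\sum_{j=1}^q|\ip{\theta}{w_j}|\le\frac{6a}{\sqrt q}.
\]
Independent uniform points of $B(0,a)$ are balanced with probability at least $1/2$. To see this, note that $\Ex|\ip{\theta}{w_1}|\le a/\sqrt d$. By symmetrization and the contraction inequality \citep[Lemmas 26.2 and 26.9]{SB14}, the expected supremum is at most
\[
\frac a{\sqrt d}+\frac2q\,\Ex\Bigl|\sum_js_jw_j\Bigr|\le\frac{3a}{\sqrt q},
\]
where the $s_j$ are independent random signs. Now apply Markov's inequality.

Let $\Gamma=(\xi/\sqrt d)\mathbb Z^d$, and let $\pi$ round each point to $\Gamma$, so that $|\pi(z)-z|\le\xi$. Let $p$ be the least multiple of $\xi/\sqrt d$ that exceeds $2(\rho+\xi)$. Then $p\le3\rho$, and $\Gamma$ has $N\le(12d^{3/2}\rho/a)^d$ points modulo $p\mathbb Z^d$. Put $\lambda=8q\lceil\ln(4N)\rceil$. Draw a Poisson process on $[0,p)^d$ with intensity $\lambda/\vol(B(0,a))$, and extend it periodically to a set $\Lambda\subseteq X$. Inside any ball of radius at most $\rho+\xi$, the set $\Lambda$ is a Poisson process.

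Fix $g\in\Gamma$. There are three bad events.
\begin{itemize}
\item The ball $B(g,a)$ contains fewer than $\lambda/2$ points of $\Lambda$. This has probability at most $e^{-\lambda/8}$.
\item It contains at least $\lambda/2$ points, but no $q$ of them are balanced after subtracting $g$. Given their number, the points are independent and uniform. Splitting them into groups of $q$ bounds the probability by $2^{-\lambda/(2q)}$.
\item The ball $B(g,\rho+\xi)$ contains more than $k:=2\lambda((\rho+\xi)/a)^d$ points, which is twice the mean. This has probability at most $e^{-\lambda/3}$.
\end{itemize}
Each probability is at most $1/(4N)$. By periodicity and a union bound, we can fix $\Lambda$ so that no bad event occurs for any $g$. Since $(1+\xi/\rho)^d\le e$, inequality \eqref{eq:ratio} gives $\ln k=O(\kappa+\ln d)$.

For each $g$, fix $q$ points of $\Lambda\cap B(g,a)$ that are balanced after subtracting $g$. Let $u_1(z),\ldots,u_q(z)$ be the points fixed for $g=\pi(z)$, and define
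\[
\C(x)=\Lambda\cap B(x,\rho)\cap\V(x).
\]
This set lies in $B(\pi(x),\rho+\xi)$, so it has at most $k$ points.

Let $z\in\U(x)$, $g=\pi(z)$ and $w_j=u_j(z)-g$. All the voters lie in $B(z,\gamma)\subseteq\V(x)$. Since $|g-x|\le ta$ and the $w_j$ are balanced, at least $2q/3$ indices satisfy $|\ip{w_j}{g-x}|\le18ta^2/\sqrt q$. For these indices,
\[
|u_j(z)-x|^2=|w_j|^2+|g-x|^2+2\ip{w_j}{g-x}\le\rho^2,
\]
and so $u_j(z)\in\C(x)$.
\end{proof}

\begin{algorithm}
\caption{RERM-and-Vote}\label{alg:vote}
\begin{algorithmic}
\State {\bf Input:} Sample $S$, an RERM oracle for $\cH$ and $\V$, and a query budget $q$.
\State Let $u_1,\ldots,u_{q'}$ be the maps of Lemma~\ref{lem:voters} for $q'=\min\{q,d\}$.
\State Obtain $\hat h\in\arg\min_{h\in\cH}\cL^{\V}_S(h)$ from the oracle.
\State {\bf Output:} $z\mapsto$ the majority of $\hat h(u_1(z)),\ldots,\hat h(u_{q'}(z))$, with ties resolved to $1$.
\end{algorithmic}
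\end{algorithm}

\begin{theorem}\label{thm:vote}
For all $d\ge2$, $\gamma>0$ and $q\in\{1,2,\ldots,\infty\}$, the post-processor in Algorithm~\ref{alg:vote} makes at most $q$ queries and depends only on $d,\gamma,q$. For every class of VC-dimension at most $v$, where $v\ge1$, the algorithm has realizable and agnostic sample complexities
\[
O\Bigl(\frac{v(\kappa+\ln(d/\epsilon))+\ln(1/\delta)}{\epsilon}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{v(\kappa+\ln d)+\ln(1/\delta)}{\epsilon^2}\Bigr).
\]
\end{theorem}

\begin{proof}
If $h\equiv y$ on $\C(x)$, then at least two thirds of the votes at every $z\in\U(x)$ equal $y$. So Lemma~\ref{lem:witness} applies with $\ln k=O(\kappa(d,\gamma,q')+\ln d)$. This proves the theorem for $q\le d$. For $q>d$, the inequality $1/(\gamma\min\{\gamma,\sqrt d\})\le\gamma^{-2}+1/d$ gives $\kappa(d,\gamma,d)\le\kappa(d,\gamma,q)+1$.
\end{proof}

\begin{remark}
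For finite $q$, $\kappa\ge c_1\ln d$, $\epsilon\le1/64$ and $\delta=1/10$, Theorems~\ref{thm:lower} and~\ref{thm:vote} show that the best worst-case agnostic sample complexity of a $q$-query post-processor is $\Theta(v\kappa/\epsilon^2)$, with no logarithmic gap.
\end{remark}

\subsection{Tolerant learning using smoothing}

The same observation improves the guarantee for RERM-and-Smooth, with no change to the algorithm. Here there is no additive $\ln d$ term.

\begin{theorem}\label{thm:smooth}
Let $\Phi(h)(z)$ be the majority label of $h$ under the uniform measure on $B(z,\gamma)$, and let $\kappa_\infty=d\ln(1+\gamma^{-2})$. For every class of VC-dimension at most $v$, where $v\ge1$, RERM followed by $\Phi$ has realizable and agnostic sample complexities
\[
O\Bigl(\frac{v(\kappa_\infty+\ln(2v/\epsilon))+\ln(1/\delta)}{\epsilon}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{v(\kappa_\infty+\ln(2v))+\ln(1/\delta)}{\epsilon^2}\Bigr).
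\]
\end{theorem}

\begin{proof}
Let $\rho^2=\min\{R^2,\ \gamma^2+1+4\gamma/\sqrt d\}$. Take $z\in\U(x)$ and $w$ uniform in $B(0,\gamma)$. The variable $\ip{w}{z-x}$ has mean zero and variance at most $\gamma^2/d$. By Chebyshev's inequality it is at most $2\gamma/\sqrt d$ with probability at least $3/4$. Thus at least three quarters of $B(z,\gamma)$ lies in $B(x,\rho)\subseteq\V(x)$.

If $\Phi(h)(z)\ne y$, then $h\ne y$ on at least half of $B(z,\gamma)$. It follows that $h\ne y$ on at least a fraction $\eta=(\gamma/\rho)^d/4$ of $B(x,\rho)$. Since $4/(\gamma\sqrt d)\le2/\gamma^2+2/d$, we have $\ln(1/\eta)\le\frac32\kappa_\infty+3$. By the $\eta$-net theorem \citep{HW87}, some set $\C(x)\subseteq B(x,\rho)$ of size $O((v/\eta)\ln(1/\eta))$ meets every set $\{h\ne y\}$, with $h\in\cH$ and $y\in\{0,1\}$, that occupies at least an $\eta$ fraction of this ball. Lemma~\ref{lem:witness} completes the proof.
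\end{proof}

\begin{remark}
For $\gamma=\Omega(\sqrt d)$ these bounds are independent of $d$. For $\gamma=o(\sqrt d)$ we have $\kappa_\infty\to\infty$, and Theorem~\ref{thm:lower} rules out a dimension-free bound for every post-processor. With one query, even reducing the multiplier to $O(\ln d)$ requires $\gamma=\Omega(d/\ln d)$.
\end{remark}

\section{Discussion}

Training one model and wrapping it has a statistical cost that aggregation avoids. For $\gamma\le1$, the factor $d\ln(1+1/\gamma)$ of \citet{APU25} is the true cost, however the model is trained and whichever wrapper is used. For larger tolerance the cost depends on test-time computation, and it stops improving at about $\gamma^2$ evaluations.

Some cases remain open. Our hard class is chosen after the post-processor. So we do not settle the trade-off for a post-processor that is drawn at random after the class is fixed, or for one that is tailored to the class. For post-processors that are neither local nor limited to finitely many queries, Theorem~\ref{thm:lower} gives only the rate $1/\epsilon$ in the agnostic case. Our bounds also leave an additive $\ln d$ in the multiplier, and the voters of Lemma~\ref{lem:voters} come from a probabilistic construction. It would be useful to have equally good voters that can be computed in time polynomial in $d$, and to find the corresponding trade-off for other norms.

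\begin{thebibliography}{99}

\bibitem[Ashtiani et~al.(2023)]{APU23}
H.~Ashtiani, V.~Pathak, and R.~Urner. Adversarially robust learning with tolerance. In \emph{ALT}, 2023.

\bibitem[Ashtiani et~al.(2025)]{APU25}
H.~Ashtiani, V.~Pathak, and R.~Urner. Simplifying adversarially robust PAC learning with tolerance. arXiv:2502.07232, 2025.

\bibitem[Attias et~al.(2019)]{AKM19}
I.~Attias, A.~Kontorovich, and Y.~Mansour. Improved generalization bounds for robust learning. In \emph{ALT}, 2019.

\bibitem[Bhattacharjee et~al.(2023)]{BHKYC23}
R.~Bhattacharjee, M.~Hopkins, A.~Kumar, H.~Yu, and K.~Chaudhuri. Robust empirical risk minimization with tolerance. In \emph{ALT}, 2023.

\bibitem[Blum et~al.(2020)]{BDMZ20}
A.~Blum, T.~Dick, N.~Manoj, and H.~Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{Journal of Machine Learning Research}, 21, 2020.

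\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Cohen et~al.(2019)]{CRK19}
J.~Cohen, E.~Rosenfeld, and Z.~Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Erd\H{o}s(1959)]{E59}
P.~Erd\H{o}s. Graph theory and probability. \emph{Canadian Journal of Mathematics}, 11, 1959.

\bibitem[Erd\H{o}s and Rogers(1962)]{ER62}
P.~Erd\H{o}s and C.~A. Rogers. Covering space with convex bodies. \emph{Acta Arithmetica}, 7, 1962.

\bibitem[Filtser(2020)]{F20}
A.~Filtser. Scattering and sparse partitions, and their applications. In \emph{ICALP}, 2020.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Haussler and Welzl(1987)]{HW87}
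D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Monien(1985)]{Mon85}
B.~Monien. How to find long paths efficiently. \emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem[Montasser(2026)]{M26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem[Montasser et~al.(2022)]{MHS22}
O.~Montasser, S.~Hanneke, and N.~Srebro. Transductive robust learning guarantees. In \emph{AISTATS}, 2022.

\bibitem[Pisier(1986)]{P86}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[Raman et~al.(2023)]{RST23}
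V.~Raman, U.~Subedi, and A.~Tewari. On proper learnability between average- and worst-case robustness. In \emph{NeurIPS}, 2023.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Vander~Woude et~al.(2023)]{VDPRV23}
J.~Vander~Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv preprint, 2023.

\bibitem[Yang et~al.(2020)]{YDHSRL20}
G.~Yang, T.~Duan, J.~E. Hu, H.~Salman, I.~Razenshteyn, and J.~Li. Randomized smoothing of all shapes and sizes. In \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

\begin{proof}
Write the selected hypothesis as $h_{\hat\sigma}$ with $\hat\sigma\in\Sigma$, using a fixed choice of index if there are several. In both cases we draw $\sigma$ uniformly from $\{0,1\}^n$ and give the learner $m$ examples from a distribution $P_\sigma$.

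\paragraph{Realizable case.}
Let $P_\sigma$ give mass $1-64\epsilon$ to $p_0$ and mass $64\epsilon/n$ to each $p_{i,\sigma_i}$. By (a), it is realizable whenever $\sigma\in\Sigma$. Suppose that $m\le n/(5120\epsilon)$. The expected number of examples other than $p_0$ is at most $n/80$. With probability at least $0.9$, the sample therefore reveals at most $n/8$ coordinates of $\sigma$.

Condition on such a sample and on the learner's randomness. This fixes $\hat\sigma$, and the unrevealed coordinates of $\sigma$ are independent fair bits. Some number $N\ge n/8$ of them lie in $F(\hat\sigma)$. By Hoeffding's inequality, more than $N/8\ge n/64$ of these disagree with $\hat\sigma$, except with probability at most $e^{-9N/32}<0.03$. For each such coordinate $i$, property (b) says that the output has $\U$-loss $1$ on $p_{i,\sigma_i}$. Its expected loss then exceeds $\epsilon$.

Thus, with probability at least $0.9\cdot0.97-0.01>1/2$, we have $\sigma\in\Sigma$ and the learner fails. So it fails with probability more than $1/2$ on some realizable $P_\sigma$.

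\paragraph{Agnostic case.}
Suppose that the trap is exact, and put $\beta=8\epsilon$. Let $P_\sigma$ give mass $(1+\beta)/(2n)$ to each $p_{i,\sigma_i}$ and mass $(1-\beta)/(2n)$ to each $p_{i,1-\sigma_i}$. Let $Z$ be the fraction of coordinates on which $\hat\sigma$ and $\sigma$ differ. Properties (a) and (b) give
\[
\cL^{\V}_{P_\sigma}(\cH)\le\frac{1-\beta}2,\qquad
\cL^{\U}_{P_\sigma}(\Phi(h_{\hat\sigma}))\ge\frac{1-\beta}2+\beta Z.
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\sigma\,\|\,P_{\sigma'})=\frac\beta n\ln\frac{1+\beta}{1-\beta}\le\frac{3\beta^2}n.
\]
For $m\le n/(6\beta^2)=n/(384\epsilon^2)$, Pinsker's inequality bounds the total variation distance between $P_\sigma^m$ and $P_{\sigma'}^m$ by $1/2$. Each coordinate of $\hat\sigma$ is therefore wrong with probability at least $1/4$, so $\Ex Z\ge1/4$. Since $Z\le1$, it follows that $\Pr(Z>1/8)\ge1/7$. Hence, for some $\sigma$, the excess loss is greater than $\epsilon$ with probability at least $1/7>1/10$.
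\end{proof}

\end{document}
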